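# Fitted Dynamic Programming in Polylogarithmically Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many approximate Bellman backups are needed to solve a discounted Markovian Decision Problem with an arbitrary state space. Fitted value iteration uses a number proportional to the horizon $H=1/(1-\gamma)$, and in general no method does better. Its standard analysis assumes that the transition densities with respect to the sampling distribution are bounded by a constant $C$. We show that under this assumption alone, a number of backups polynomial in $C$ and $\log(H/\epsilon)$ yields an $\epsilon$-optimal policy. No mixing, smoothness or finite-rank condition is used, and the backups need only be accurate in a weighted $L^1$-norm. For $C\le H$ the bound is optimal up to the degree of the polynomial. Under the other standard assumption, bounded future state distributions, order $H$ backups remain necessary.

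## 1. Introduction

This paper is about the number of iterations required by *fitted value iteration* (FVI) and related methods for discounted Markovian Decision Problems (MDPs). An iteration, or *backup*, applies the transition kernel to a known function and stores an approximation of the result, typically by solving a regression problem.

Szepesvári and Munos (2005) bounded the error of sampling based FVI in terms of the function space, the sample size and the iteration number. They worked under either of two assumptions. Assumption A1 bounds every transition distribution by $C\mu$, where $\mu$ is the sampling distribution. The weaker Assumption A2 bounds only the state distributions that can be reached from a given initial distribution. In both cases their iteration number is of order $H\log(H/\epsilon)$, where $H=1/(1-\gamma)$.

For general MDPs the factor $H$ cannot be removed (Goyal & Grand-Clément, 2023; Lee & Ryu, 2023). The known ways around it need further structure. Relative value iteration (White, 1963) needs uniform mixing, which A1 guarantees only when $C<2$. Momentum methods need conditions on the spectrum and retain a power of $H$ (Akian et al., 2022). The polynomial bounds for policy iteration grow with the number of states and with either $H$ or a recurrence time (Scherrer, 2016; Akian & Gaubert, 2013). Linear programming (Lee & Sidford, 2014; van den Brand et al., 2021) and the fixed point method of Chen et al. (2024) depend logarithmically on $H$, but their iteration counts are polynomial in the number of states.

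Under A1 the kernel is close to one of finite rank; see Amortila et al. (2024) and Krishnamurthy et al. (2025) for results of this type. However, the rank grows polynomially with the inverse accuracy, and planning needs accuracy finer than $1/H$. For a *single* policy the difficulty disappears, since Krylov methods converge superlinearly for compact operators (Moret, 1997). With control, the slowly decaying directions change with the policy, and together they can span a space whose dimension is polynomial in $H$.

We prove that A1 nevertheless reduces the number of backups to a polynomial in $C$ and $\log(H/\epsilon)$. To our knowledge, no bound subpolynomial in $H$ was known under A1, even for $C=2$. We also show that A2 permits no such reduction. The two assumptions thus play the same role in error propagation but are exponentially far apart in iteration complexity.

Several ingredients are borrowed. We use the penalized form of approximate linear programming (de Farias & Van Roy, 2003; Desai et al., 2012), with a basis grown from Bellman images (Parr et al., 2007). The outer loop is an explore-or-exploit argument (Kearns & Singh, 2002) with a pool of policies and a reward bonus (Agarwal et al., 2020), analyzed through a logarithmic potential (cf. Xie et al., 2023). The new elements are a restricted control problem that has low rank by construction, and a bonus that compensates for the restriction.

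## 2. Outline of the Algorithm, Results

Under A1, the $k$-step kernel of any fixed policy is within $2^{-k}$ of an operator of rank $4C$. The algorithm exploits this by keeping a small pool of policies and solving the following restricted problem: *after at most $\ell$ free steps, the controller must pick a policy from the pool and follow it for $k$ steps.* The Bellman-operator of this problem has nearly finite-dimensional range, so convex optimization finds its fixed point quickly.

The restriction has a cost at each state, which we call the *toll*. To offset it, we add a bonus to the reward. After the restricted problem is solved, one of three things happens.

1. The solution collects a large bonus. Adding it to the pool then doubles the pool's occupancy density on a set of measure $\Omega(1/C)$.
2. The toll is too large for the bonus on a set of measure $\Omega(1/C)$. The pool rarely visits this set, so the bonus for reaching it can be doubled cheaply.
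3. Neither occurs. An optimal policy could then pay all its tolls out of its bonuses, and the suboptimality has been halved.

The first two outcomes can occur only polynomially many times in $C$ and $\Lambda\approx\log(CH/\epsilon)$. In total $O(C^{14}\Lambda^{17})$ backups are used (Theorem 5.1). We have not tried to optimize the exponents.

## 3. Preliminaries

The state space $\mathcal X$ is any measurable space, and $\mu$ is a probability measure on it. Policies are deterministic, stationary and measurable. We write $\mu f=\int f\,d\mu$, $\|f\|=\mu|f|$ and $(P_af)(x)=\int f(y)P(dy|x,a)$. Constants in $O(\cdot)$ are absolute.

**Assumption A0** [MDP regularity]. The action set $\mathcal A$ is finite, the reward $r$ is measurable with values in $[0,1]$, and $1/2\le\gamma<1$.

**Assumption A1** [Uniformly stochastic transitions]. For a known integer $C$, we have $P(\cdot|x,a)\le C\mu$ for all $x$ and $a$.

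For a reward function $u$, let $T_u$ be the Bellman-operator, $T^\pi_u$ the operator of policy $\pi$, and $V_u^\pi$ the value function of $\pi$. We omit the subscript when $u=r$. Set
$$\operatorname{gap}(\pi)=\|V^*-V^\pi\|,\qquad d^\pi=\sum_{t\ge0}\gamma^t\mu(P^\pi)^t .$$
We identify $d^\pi$ with its density with respect to $\mu$. It has total mass $H$, and $1\le d^\pi\le CH$ by A1. Writing $d^\pi u=\int u(x,\pi(x))\,d^\pi(dx)$, we have $d^\pi u=\mu V_u^\pi$.

The algorithm knows $r$ (this is removed in Section 5.1) and accesses $P$ and $\mu$ only as follows. A **$\delta$-backup** of a measurable function $f:\mathcal X\to[-1,1]$ returns measurable functions $\hat P_af$, $a\in\mathcal A$, with
$$\big\|\max_a|\hat P_af-P_af|\,\big\|\le\delta,$$
together with a number within $\delta$ of $\mu f$. The errors may be adversarial. By scaling, a function bounded by $D$ is backed up with error $\delta D$.

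Fix $\epsilon\in(0,1]$ and put
$$\Lambda=\lceil\log_2(2CH/\epsilon)\rceil,\qquad k=c_0\Lambda,\qquad N=32Ck,\qquad \ell=16kN^4,$$
$$\eta=\frac{\epsilon}{N^{25}H^3},\qquad \delta=\frac{\epsilon}{N^{31}H^3}.\tag{3.1}$$
Here $c_0$ is a sufficiently large absolute integer. In particular $2^{-k}\le\eta$ and $3C(\ell+k)\delta\le\eta$, and $N$ exceeds any absolute constant arising in the proofs of Section 4's lemmas.

## 4. Solving the Restricted Problem

We start with the rank bound for one policy.

**Lemma 4.1.** *Let A1 hold. For every policy $\pi$ there is a subspace of $L^2(\mu)$ of dimension at most $4C$ whose $L^2(\mu)$-distance from $(P^\pi)^kf$ is at most $2^{-k}\|f\|_{2,\mu}$ for every $f$.*

The algorithm does not know this subspace, and the next lemma shows that it does not need to.

Let $\nu$ be a probability measure, and let $\mathcal B$ be a pointwise convex operator on bounded measurable functions. Suppose that for some $R>0$ and $L,M\ge1$:

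- **(B1)** $\mathcal B0\ge0$, $\mathcal BR\le R$, and $\mathcal B(f+c)\le\mathcal Bf+\gamma c$ for constants $c\ge0$.
- **(B2)** $\mathcal Bf-\mathcal Bg\le L\,\nu(f-g)^+$ everywhere.
- **(B3)** There is a subspace of dimension at most $M$ whose $L^1(\nu)$-distance from $\mathcal Bf$ is at most $\eta D$ whenever $|f|\le D$ and $D\ge R$.

An *evaluation* of $\mathcal B$ at such an $f$ returns a function $g$ with $|g|\le D$ and an affine operator $\mathcal B'\le\mathcal B$, such that $g$ is within $\eta D$ of both $\mathcal Bf$ and $\mathcal B'f$ in $L^1(\nu)$. Applying $\mathcal B'$ to a function bounded by $D$, or integrating such a function, with error at most $\eta D$ also counts as one evaluation.

**Lemma 4.2.** *Let $m=1+\lceil(M+1)\log_2(1+4/\eta)\rceil$, and suppose that $m^2L^3H\eta$ is below a small absolute constant. Then $O(m^4\log(1/\eta))$ evaluations suffice to find $w$ with*
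$$|w|\le6mLR,\qquad \|\mathcal Bw-w\|_{1,\nu}=O(m^2L^3H\eta R).$$

Now let $\pi_1,\dots,\pi_n$ be a pool of policies and $u$ a reward function. For a tuple of functions $f=(f_1,\dots,f_n)$, define
$$h_0=\max_if_i,\qquad h_{j+1}=\max(h_0,T_uh_j),\qquad \Psi f=h_\ell,\qquad(\mathcal Bf)_i=(T_u^{\pi_i})^k\Psi f.\tag{4.1}$$
This is the Bellman-operator of the restricted problem. Applying Lemma 4.2 to it gives the following result, in which $W$ is the restricted value function and $\varphi$ is the toll.

**Lemma 4.3.** *Let A0 and A1 hold, and let $n\le N$. Let $0\le u\le U$, and suppose that we are given $\hat u$ with $\|\max_a|\hat u-u|\|\le2\delta U$. Put $\xi=\epsilon U/64$. With $O(N^{12}k^2)$ $\delta$-backups one can compute a policy $\pi'$ and a function $\hat\varphi$ for which there are bounded functions $W$, $\varphi\ge0$ and $z\ge0$ with the following properties.*

*(a) For every policy, every initial state $x$ and every stopping time $\tau\le\ell$,*
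$$W(x)\ge\mathbb E\Big[\sum_{t<\tau}\gamma^tu(X_t,A_t)+\gamma^\tau(W-\varphi)(X_\tau)\Big].$$

*(b) $\|(W-V_u^{\pi'})^+\|\le\xi$.*

*(c) $\varphi\le(I-\gamma^k(P^{\pi_i})^k)(W-V_u^{\pi_i})+z$ for every $i$.*

*(d) Each of $CH\|z\|$, $CH\|\hat\varphi-\varphi\|$ and $H2^{-k}\|\varphi\|_\infty$ is at most $\xi$.*

*With the same number of backups one can approximate, for any given policy $\pi$, the function $V_u^\pi$ in $L^1(\mu)$ and the number $d^\pi u$, each within $\xi$.*

## 5. Main Results

The algorithm runs in stages. A stage receives a number $\Delta\in(\epsilon,H]$ and a policy $\pi_1$ with $\operatorname{gap}(\pi_1)\le\Delta$, and returns a policy with gap at most $\Delta/2$. The first stage uses $\Delta=H$ and any policy. After each stage $\Delta$ is halved, until $\Delta\le\epsilon$.

Let $J=\lceil\log_2(8N^2H)\rceil$, so that $J+1\le k$. Call the numbers $\Delta2^{-j}$, $0\le j\le J$, *levels*. A stage maintains a pool, initially $\{\pi_1\}$, and a function $s$ on $\mathcal X$ whose values are levels, initially $s\equiv\Delta2^{-J}$. The bonus associated with $s$ is
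$$b(x,a)=\max_{\text{levels }\sigma}\ \sigma\Big(P(\{s\ge\sigma\}\,|\,x,a)-\tfrac14\Big)^+.\tag{5.1}$$
Thus the bonus behaves like a quantile of $s$ at the next state. By A1, it cannot be earned by steering into a set of very small measure.

The stage repeats the following round.

1. Apply Lemma 4.3 to the pool with $u=r+b$ and $U=1+\Delta$, obtaining $\pi'$ and $\hat\varphi$. Use its last assertion, with the same $U$, to compute an estimate $y$ of $d^{\pi'}b$.
2. If $y>\Delta/4$, add $\pi'$ to the pool, reset $s\equiv\Delta2^{-J}$, and start a new round.
3. Otherwise let $Z=\{\hat\varphi>N^4s,\ s<\Delta\}$ and estimate $\mu(Z)$. If the estimate exceeds $1/(16C)$, double $s$ on $Z$ and start a new round.
4. Otherwise return $\pi'$.

**Theorem 5.1.** *Let A0 and A1 hold, and let $\delta$ be as in (3.1). The algorithm makes*
$$K=O(C^{14}\Lambda^{17})$$
*$\delta$-backups and returns a policy $\pi$ with $\|V^*-V^\pi\|_{1,\mu}\le\epsilon$. Apart from the backups, it performs a number of scalar operations and pointwise operations on stored state-action functions that is polynomial in $C$ and $\Lambda$.*

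By A1, the action-value function of $\pi$ is then within $C\epsilon$ of the optimal one at every state and action.

On functions of size $V_{\max}=H$, the permitted backup error is $\epsilon(1-\gamma)^2/N^{31}$. Up to factors polynomial in $C$ and $\Lambda$, this is the tolerance that Szepesvári and Munos (2005) require for FVI. The shorter run therefore costs no extra power of the horizon in accuracy.

For the converse, recall their second assumption.

**Assumption A2** [Smooth future state distribution]. For some distribution $\rho$, we have $\rho P^{\pi_1}\cdots P^{\pi_j}\le c(j)\mu$ for all $j\ge1$ and all policies. The associated constant is $(1-\gamma)^2\sum_{j\ge1}j\gamma^{j-1}c(j)$.

**Theorem 5.2.** *Fix any positive backup accuracy. Suppose that a randomized algorithm makes at most $K$ backups and returns a policy with gap at most $\epsilon$ with probability at least $2/3$, whatever the backup errors.*

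*(a) If it does so on all finite two-action MDPs satisfying A0 and A1 with a given $C\ge8$, and $H/\epsilon$ exceeds an absolute constant, then*
$$K=\Omega\Big(\min(C,H)+\frac{\log(H/\epsilon)}{\log\log(H/\epsilon)}\Big).$$

*(b) If it does so on all finite two-action MDPs satisfying A0 and A2 with $\rho=\mu$ and constant $2$, where $H\ge4$ and $\epsilon<1/48$, then $K\ge H/4$.*

### 5.1. Sampling and Approximation Power

Suppose now that only a generative model and samples from $\mu$ are available, and that the random rewards lie in $[0,1]$. Let $\mathcal F$ be a class of functions with values in $[-1,1]$. We make the usual measurability assumptions and assume that empirical minimizers exist.

To back up $f$, draw $S$ fresh states $X_j\sim\mu$ and one successor $Y_j^a$ for each action. For each $a$, fit the data $(X_j,f(Y_j^a))$ by least squares over $\mathcal F$. Estimate $\mu f$ by the sample mean. The rewards are fitted once in the same way.

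Let $E(\mathcal F)$ be the supremum of the $L^2(\mu)$-distances from $\mathcal F$ to the functions $r(\cdot,a)$ and $P_af$ with $|f|\le1$. Let $\mathcal N(\theta,\mathcal F,S,\mu)$ be the expected empirical $L^1$ covering number of $\mathcal F$ at radius $\theta$ on $S$ points.

**Corollary 5.3.** *Let A0 and A1 hold, and let $\beta\in(0,1)$. Take $K$ and $\delta$ from Theorem 5.1 for accuracy $\epsilon/2$, and put $\theta=\delta^2/(4|\mathcal A|^2)$. Suppose that $E(\mathcal F)^2\le\theta$ and*
$$S\ge\frac{2048}{\theta^2}\log\frac{16(K+1)|\mathcal A|\,\mathcal N(\theta/32,\mathcal F,S,\mu)}{\beta}.$$
*Then $(K+1)|\mathcal A|$ regressions yield a policy with gap at most $\epsilon$, with probability at least $1-\beta$.*

The condition on $E(\mathcal F)$ involves backups of functions outside $\mathcal F$, so it asks for more than a small inherent Bellman error. Under A1, however, the operators $P_a$ are compact on $L^2(\mu)$. Hence $E(\mathcal F_n)\to0$ for every increasing sequence of classes whose union is dense among the $[-1,1]$-valued functions.

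### 5.2. Finite MDPs

Every finite MDP satisfies A1 with $\mu(y)\propto\max_{x,a}P(y|x,a)$ and $C=\lceil\sum_y\max_{x,a}P(y|x,a)\rceil$.

**Corollary 5.4.** *Consider an explicitly given finite MDP satisfying A0, with $n_P$ nonzero transition probabilities. A policy with $\|V^*-V^\pi\|_\infty\le\epsilon$ can be computed in real arithmetic with $n_P\cdot\operatorname{poly}(C,\Lambda)$ operations and parallel depth $\operatorname{poly}(C,\Lambda)\log(2|\mathcal X||\mathcal A|)$.*

When $C$ and $\Lambda$ are polylogarithmic in $|\mathcal X|$, the work is nearly linear and the depth is polylogarithmic. For comparison, the general method of van den Brand et al. (2021) takes time $\tilde O(|\mathcal X|^2|\mathcal A|+|\mathcal X|^{2.5})$.

## 6. An Example

Let $\mathcal X$ consist of two circles of unit length, with $\mu$ uniform. Action $a$ at state $x$ rotates the state by a uniform amount in $[\vartheta(x,a),\vartheta(x,a)+1/2]$. It also switches circles with probability $p(x,a)\le1/H$. The functions $\vartheta$, $p$ and $r$ are arbitrary measurable functions.

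Here A1 holds with $C=4$. Trajectories on different circles stay apart for order $H$ steps, so mixing arguments give no gain. No continuity is available for a discretization. If $\vartheta=p=0$ for some action, its kernel has singular values $2/(\pi j)$ for all odd $j$, so approximating it to accuracy $1/H$ requires rank of order $H$. Theorem 5.1 nevertheless solves every such problem with $O(\log^{17}(H/\epsilon))$ backups.

## 7. Conclusions

Bounded transition densities, introduced to control the propagation of regression errors, also control the number of regressions. For $C\le H$, the optimal number of backups is polynomially related to $C+\log(H/\epsilon)$. Under bounded future state distributions it is at least of order $H$.

The result has two limitations. The exponents are far too large for the algorithm to be practical. Also, the saving is in the number of fits, while the sample size of each fit remains polynomial in $H$. We leave open whether $O(C\Lambda)$ backups suffice, and whether a similar theorem holds for zero-sum games, where the convexity used in Lemma 4.2 is lost.

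## 8. Appendix

### 8.1. Proof of Lemma 4.1

The density of $P^\pi(\cdot|x)$ is at most $C$ and integrates to one, so its squared $L^2(\mu)$-norm is at most $C$. By Bessel's inequality, $\sum_i(P^\pi e_i)(x)^2\le C$ for every orthonormal sequence $(e_i)$. Hence $P^\pi$ is Hilbert–Schmidt, and its singular values satisfy $\sum_i\lambda_i(P^\pi)^2\le C$.

Horn's inequality (Horn, 1950) states that $\prod_{i\le j}\lambda_i(AB)\le\prod_{i\le j}\lambda_i(A)\lambda_i(B)$ for compact operators $A,B$. Together with the arithmetic–geometric mean inequality, it gives
$$\lambda_j((P^\pi)^k)^j\le\Big(\prod_{i\le j}\lambda_i(P^\pi)\Big)^k\le(C/j)^{jk/2}.$$
For $j=4C$ we obtain $\lambda_j((P^\pi)^k)\le2^{-k}$. Take the span of the first $4C$ left singular vectors of $(P^\pi)^k$. □

### 8.2. Proof of Lemma 4.2

In this proof $\|\cdot\|$ is the $L^1(\nu)$-norm. By (B1) and (B2), $\mathcal B$ is a monotone $\gamma$-contraction in the supremum-norm with a nonnegative fixed point. So every bounded $g$ with $\mathcal Bg\le g$ is nonnegative.

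**A merit function.** Put
$$\kappa=2LH+2,\qquad e(f)=\nu(\mathcal Bf-f)^+,\qquad\Phi(f)=\nu f+\kappa e(f).$$
The functional $\Phi$ is convex and $O(L^2H)$-Lipschitz. By (B2), $\mathcal B\mathcal Bf\le\mathcal Bf+Le(f)$. Hence, for any number $\hat e\ge e(f)$, the function $G=\mathcal Bf+LH\hat e$ satisfies $\mathcal BG\le G$. It follows that $G\ge0$ and $\Phi(G)=\nu G$. Expanding $\nu G$ gives
$$\Phi(f)=\Phi(G)+\|\mathcal Bf-f\|+LHe(f)-LH(\hat e-e(f)).\tag{8.1}$$
Taking $\hat e=e(f)$ in (8.1) shows that
$$LHe(f)\le\Phi(f),\qquad\|f\|\le\|G\|+LHe(f)+\|\mathcal Bf-f\|=\Phi(f).\tag{8.2}$$

We construct functions $f_1,\dots,f_m$ with values in $[0,6LR]$, starting from $f_1\equiv R$. Put $D=6mLR$ and
$$\mathcal Z_t=\Big\{\sum_{i\le t}v_if_i:\ v\in[-1,1]^t\Big\}.$$
All members of $\mathcal Z_t$ are bounded by $D$.

**Minimizing over $\mathcal Z_t$.** Evaluate $\mathcal B$ at $f\in\mathcal Z_t$, obtaining $g$ and $\mathcal B'$. The affine functional
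$$h\mapsto\nu h+\kappa\,\nu\big(\mathbf 1_{\{g>f\}}(\mathcal B'h-h)\big)$$
is at most $\Phi$ everywhere, and at $f$ it is at least $\Phi(f)-2\kappa\eta D$. Estimate it at $0,f_1,\dots,f_t$. With $O(m)$ evaluations this produces an explicit affine function $l_f$ of the coefficients such that
$$l_f\le\Phi+\omega\ \text{ on the cube},\qquad l_f(f)\ge\Phi(f)-\omega,\qquad\text{where }\omega=\Theta(m\kappa\eta D).$$

Run the ellipsoid method on the cube with the cuts $\{l_f\le l_f(f)\}$. The oscillation of $\Phi$ on the cube is $O(\kappa D)$. So a copy of the cube, shrunk about a minimizer by a factor $\Omega(\eta)$, consists of $\omega$-minimizers.

By the usual volume bound, within $O(m^2\log(1/\eta))$ steps either a point of this copy is cut off or some $l_f$ is constant. In both cases that step has $l_f(f)\le\min\Phi+2\omega$. The queried point $w_t$ with the smallest $l_f(f)$ therefore satisfies
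$$\Phi(w_t)\le\min_{\mathcal Z_t}\Phi+3\omega\le2R,\tag{8.3}$$
where we used $\Phi(f_1)=R$ and the smallness assumption.

**The next function.** Compute $\hat e_t\in[e(w_t),e(w_t)+6\eta D]$ and put $G_t=\mathcal Bw_t+LH\hat e_t$. By (B2), (8.2) and (8.3),
$$0\le G_t\le R+2LR+2R+6LH\eta D\le6LR.$$
Let $f_{t+1}$ be the computed approximation of $G_t$, clipped to $[0,6LR]$. Then $\|f_{t+1}-G_t\|\le\eta D$.

**Termination.** By (B3), each $f_i$ is within $2\eta D$ of a vector $f_i'$ in a fixed space of dimension at most $M+1$; the extra dimension is for the constants. The $2^m$ subset sums of the $f_i'$ lie in a ball of radius $2D$. An $\eta D$-separated subset of this ball has at most $(1+4/\eta)^{M+1}<2^m$ points. So two distinct subsets have sums within $\eta D$ of each other.

Let $t+1$ be the largest index in their symmetric difference. Then $f_{t+1}$ is within $(2m+1)\eta D$ of a combination of $f_1,\dots,f_t$ with coefficients in $\{-1,0,1\}$. We have $t\ge1$, because $\|f_1\|=R>(2m+1)\eta D$.

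Thus $G_t$ is within $(2m+2)\eta D$ of $\mathcal Z_t$, and (8.3) gives $\Phi(w_t)\le\Phi(G_t)+O(mL^2H\eta D)$. By (8.1),
$$\|\mathcal Bw_t-w_t\|=O(mL^2H\eta D)=O(m^2L^3H\eta R).$$
Return the $w_t$ with the smallest estimated residual. There are fewer than $m$ minimizations, and each uses $O(m^3\log(1/\eta))$ evaluations. □

### 8.3. Proof of Lemma 4.3

Regard (4.1) as an operator on functions on $\mathcal X\times\{1,\dots,n\}$. Let $\nu$ be the product of $\mu$ and the uniform distribution, and let $R=HU$. Convexity and (B1) are immediate.

For (B2), let $v=\max_i(f_i-g_i)^+$. Induction on $j$, using A1, shows that the functions $h_j$ built from $f$ exceed those built from $g$ by at most $v+jC\mu v$. One further transition bounds the difference by $(\ell+1)C\mu v$, and later transitions preserve this bound. Since $\mu v\le n\,\nu(f-g)^+$, (B2) holds with $L=(\ell+1)CN=O(N^6)$.

If $|f|\le D$ and $D\ge R$, then $|\Psi f|\le D$, and
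$$(\mathcal Bf)_i=(T_u^{\pi_i})^k0+\gamma^k(P^{\pi_i})^k\Psi f.$$
So Lemma 4.1 gives (B3) with $M=N(4C+1)$. Consequently $m=O(N^2)$.

**Evaluations.** Carry out (4.1) using $\hat u$ and $\delta$-backups, clipping all results to $[-D,D]$. Each step adds an error of $L^1$-norm at most $3\delta D$. By A1, the next transition turns it into a uniform error of at most $3C\delta D$, which later steps do not increase. So every computed function is within $3C(\ell+k)\delta D\le\eta D$ of its exact counterpart in $L^1(\mu)$.

Freezing the maximizing choices made in this computation defines an affine operator $\mathcal B'\le\mathcal B$. The same computation is an approximate application of $\mathcal B'$ to $f$, with the same error bound. An evaluation costs $O(\ell+Nk)=O(N^4k)$ backups.

Lemma 4.2 therefore uses $O(N^{12}k^2)$ backups. It returns a tuple $w$ bounded by $D=O(N^8)HU$, for which
$$z:=\max_i|w_i-(\mathcal Bw)_i|\quad\text{satisfies}\quad\|z\|=O(N^{23})H^2\eta U.$$

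**Properties (a), (c) and (d).** Put $W=\Psi w$ and $\varphi=W-\max_iw_i\ge0$, and let $\hat\varphi$ be the computed value of $\varphi$. Property (a) is the dynamic programming inequality for $h_\ell$, since $h_0=W-\varphi$. Property (c) follows from
$$\varphi\le W-w_i\le W-(T_u^{\pi_i})^kW+z.$$
Property (d) follows from (3.1), since $CH\|z\|=O(\epsilon U/N)$, $\|\hat\varphi-\varphi\|\le\eta D$ and $\|\varphi\|_\infty\le2D$.

**Property (b).** Let
$$\tilde V=\max\{(T_u^{\pi_i})^jW:\ 1\le i\le n,\ 0\le j\le k\}.$$
Each term with $j\ge1$ is at most $T_u\tilde V$. For $j=0$ we have $W=\max(h_0,T_uh_{\ell-1})$, where $h_{\ell-1}\le W$ and $h_0\le\max_i(T_u^{\pi_i})^kW+z$. Therefore $\tilde V\le T_u\tilde V+z$.

The function $\tilde V$ can be computed with $L^1$-error $O(Nk\eta D)$. Let $\pi'$ be greedy for one further backup of the computed function. Then $T_u\tilde V\le T_u^{\pi'}\tilde V+z'$, where $z'\ge0$ and $\|z'\|=O(CNk\eta D)$. Iterating gives
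$$W-V_u^{\pi'}\le\tilde V-V_u^{\pi'}\le\sum_{t\ge0}\gamma^t(P^{\pi'})^t(z+z').$$
The right side has norm at most $CH\|z+z'\|\le\xi$.

**Policy evaluation.** Apply the same construction to the pool $\{\pi\}$, with no free steps. Then $\mathcal B=(T_u^\pi)^k$ and $\|w-V_u^\pi\|\le CH\|z\|\le\xi/2$. One more backup estimates $\mu w$ within $\xi/2$. □

### 8.4. Proof of Theorem 5.1

Fix a stage. Backups of the indicators $\mathbf 1_{\{s\ge\sigma\}}$ give $b$ with error at most $\sum_\sigma\sigma\delta\le2\Delta\delta$, as Lemma 4.3 requires. Since $\epsilon\le\min(1,\Delta)$, we have $\xi\le\Delta/32$.

We need two properties of the bonus. The first says that it can pay the tolls.

**Lemma 8.1.** *If $\mu\{\varphi>2N^4s\}\le1/(4C)$, then $W\ge V^*-\xi$ everywhere.*

*Proof.* Given $(x,a)$, let $\sigma$ be the largest level with $P(\{s\ge\sigma\}|x,a)\ge1/2$. Then $b(x,a)\ge\sigma/4$ and $P(\{s\le\sigma\}|x,a)\ge1/2$. By A1, the set $\{\varphi>2N^4s\}$ has probability at most $1/4$ under $P(\cdot|x,a)$. Hence
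$$P\big(\{\varphi\le8N^4b(x,a)\}\,\big|\,x,a\big)\ge1/4.\tag{8.4}$$

Follow an optimal policy from any state $x$. Write $b_t=b(X_t,A_t)$ and $B_t=\sum_{j\le t}\gamma^jb_j$. Call time $t$ *funded* if $8N^4\gamma^tb_t\le B_t$. This event is determined by $X_0,\dots,X_t$.

At an unfunded time $t\ge1$ we have $B_t>(1+1/(8N^4))B_{t-1}$, so every $8N^4$ such times at least double $B_t$. On the other hand, $B_0\ge\Delta2^{-J}/4$ and $B_t\le H\Delta$, so $B_t/B_0\le4H2^J\le2^k$. Every path therefore has at most $8kN^4+1$ unfunded times. It follows that at least $3k$ of the times $0,\dots,\ell-1$ are funded.

Let $\tau=t+1$ for the first funded $t<\ell$ with $\varphi(X_{t+1})\le8N^4b_t$, and let $\tau=\ell$ if there is no such $t$. By (8.4), the latter case has probability at most $(3/4)^{3k}\le2^{-k}$. In the former case $\gamma^\tau\varphi(X_\tau)\le B_{\tau-1}$. Lemma 4.3(a) now gives
$$W(x)\ge\mathbb E\Big[\sum_{t<\tau}\gamma^tr(X_t,A_t)+\gamma^\tau W(X_\tau)\Big]-2^{-k}\|\varphi\|_\infty.$$
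The function $V^*$ satisfies the same relation with equality and without the last term. Since $\tau\ge1$,
$$\sup(V^*-W)^+\le\gamma\sup(V^*-W)^++2^{-k}\|\varphi\|_\infty.$$
Lemma 4.3(d) completes the proof. □

The second property says that a policy can collect a large bonus only by covering new ground.

**Lemma 8.2.** *Let $\bar d$ be a measure with a density with respect to $\mu$, and suppose that $\bar ds\le\Delta/(4N)$. If $\alpha>0$ and $\alpha d^{\pi'}b\ge7\Delta/32$, then $\mu\{\alpha d^{\pi'}\ge\bar d\}\ge1/(8C)$.*

*Proof.* Partition the states with $b(x,\pi'(x))>0$ according to a level attaining the maximum in (5.1). There are at most $k$ levels, so some part $E$, with level $\sigma$, contributes at least $7\Delta/(32k)$ to $\alpha d^{\pi'}b$. On $E$ we have $b\le3\sigma/4$. Hence
$$q:=\alpha d^{\pi'}(E)\ge\frac{\Delta}{4k\sigma}.$$

Draw a state from $d^{\pi'}$ conditioned on $E$ and apply $\pi'$. Let $p$ be the density of the next state. Then
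$$p\le C,\qquad\int_{\{s\ge\sigma\}}p\,d\mu>\frac14,\qquad\alpha d^{\pi'}\ge\gamma qp\ge\frac{qp}2,$$
where the last inequality uses $d^{\pi'}\ge\gamma d^{\pi'}P^{\pi'}$. Moreover,
$$\bar d\{s\ge\sigma\}\le\frac{\Delta}{4N\sigma}\le\frac q{32}.$$
On the set $\{s\ge\sigma,\ \alpha d^{\pi'}<\bar d\}$ we have $p\le2\bar d/q$, so this set has $p$-mass at most $1/16$. Therefore $\{\alpha d^{\pi'}\ge\bar d\}$ has $p$-mass at least $1/8$. Since $p\le C$, the claim follows. □

For the analysis, give $\pi_1$ the weight $\alpha_1=1$, and give a policy added in Step 2 the weight $\Delta/(4y)<1$. For a pool of size $n$, put $\bar d=\sum_{i\le n}\alpha_id^{\pi_i}$. Then $\bar d\ge1$, and $\bar d$ has mass at most $nH$.

Let $j$ be the number of doublings since $s$ was last reset. Each doubling occurs on a set of measure at least $1/(32C)$, and $\log_2s$ can rise by at most $J$ at any state. Thus $j\le32CJ\le N$.

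We show by induction that at the start of every round
$$n<N,\qquad\alpha_i\operatorname{gap}(\pi_i)\le2\Delta\ \text{ for all }i,\qquad\bar ds\le\frac\Delta{8N}+\frac{j\Delta}{8N^2}\le\frac\Delta{4N}.\tag{8.5}$$
The first two statements hold initially. The third holds initially and after each reset, because $NH2^{-J}\le1/(8N)$.

**Step 2.** Suppose that $y>\Delta/4$, and let $\alpha=\Delta/(4y)$. Since $|y-d^{\pi'}b|\le\xi<y/8$,
$$7\Delta/32\le\alpha d^{\pi'}b\le9\Delta/32.$$
Integrate Lemma 4.3(c), with $i=1$, against the measure $\sum_t\gamma^{kt}\mu(P^{\pi_1})^{kt}\le d^{\pi_1}$. Since $\varphi\ge0$, this gives $\mu W\ge\mu V_u^{\pi_1}-\xi$. By Lemma 4.3(b),
$$\mu V^{\pi'}+d^{\pi'}b\ge\mu W-\xi\ge\mu V^{\pi_1}-2\xi.$$
Hence $\alpha\operatorname{gap}(\pi')\le\Delta+2\xi+9\Delta/32\le2\Delta$.

By Lemma 8.2, adding $\pi'$ increases $\mu\log_2\bar d$ by at least $1/(8C)$. By Jensen's inequality, a pool that has grown to size $n$ therefore satisfies
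$$\frac{n-1}{8C}\le\mu\log_2\bar d\le\log_2(nH).$$
For $n=N$ the left side exceeds $3k$ and the right side is at most $k$. So the pool never reaches size $N$.

**Step 3.** Suppose that $y\le\Delta/4$, so that $d^{\pi'}b\le9\Delta/32$. We have
$$d^{\pi_i}\big(I-\gamma^k(P^{\pi_i})^k\big)=\sum_{t<k}\gamma^t\mu(P^{\pi_i})^t\le kC\mu$$
and
$$W-V_u^{\pi_i}\le(W-V_u^{\pi'})^++V_b^{\pi'}+(V^*-V^{\pi_i}).$$
The three terms on the right are nonnegative. Lemma 4.3(b)–(d) thus yields
$$d^{\pi_i}|\hat\varphi|\le kC\big(\xi+d^{\pi'}b+\operatorname{gap}(\pi_i)\big)+2\xi.$$
Multiplying by $\alpha_i$, summing and using (8.5), we get $\bar d|\hat\varphi|\le3NkC\Delta\le N^2\Delta/8$. On $Z$ we have $s<\hat\varphi/N^4$. So doubling $s$ on $Z$ increases $\bar ds$ by at most $\Delta/(8N^2)$. This completes the induction.

**Step 4.** The set $\{\varphi>2N^4s\}$ is contained in
$$Z\ \cup\ \{s=\Delta\}\ \cup\ \{|\hat\varphi-\varphi|>N^4\Delta2^{-J}\}.$$
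When Step 4 is reached, the first set has measure at most $3/(32C)$. The second has measure at most $1/(4N)$, by (8.5) and $\bar d\ge1$. The third has measure at most $1/(2CN^2)$, by Lemma 4.3(d), Markov's inequality and $2^J\le16N^2H$. These sum to at most $1/(4C)$, so Lemma 8.1 applies. Together with Lemma 4.3(b), it gives
$$\operatorname{gap}(\pi')\le\mu(V^*-W)+\xi+d^{\pi'}b\le\frac{11\Delta}{32}\le\frac\Delta2.$$

A stage has at most $N(N+1)$ rounds, and there are at most $\Lambda$ stages. The total number of backups is $O(\Lambda N^{14}k^2)=O(C^{14}\Lambda^{17})$. The remaining work consists of ellipsoid updates in dimension $O(N^2)$ and of pointwise sums, maxima, comparisons and selections. □

### 8.5. Proof of Theorem 5.2

We use the familiar chain construction, with hidden labels. There are layers $0,\dots,n$, each consisting of $S$ pairs of states, where $S$ is very large. One state of each pair is *alive* and the other is *dead*. In layer $0$ the labels are public. The reward is $1$ at the alive states of layer $0$ and is $0$ elsewhere.

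In every other pair, independent fair coins choose the alive state and its *correct* action. A *descent* from layer $j\ge1$ leads to a uniform alive state of layer $j-1$ if the current state is alive and the action is correct. Otherwise it leads to a uniform dead state of layer $j-1$. All other transitions, specified below, do not depend on the coins.

**The backups.** Answer the $t$-th query exactly on layers $0,\dots,t$. On a layer $j>t$, answer as if a descent led to a uniform state of the whole layer $j-1$.

By induction, the $t$-th query is independent of the coins in layers $t,\dots,n$. By Hoeffding's inequality, all $K$ answers therefore meet the prescribed accuracy with probability tending to one as $S\to\infty$. If an answer would violate the accuracy, give the exact answer instead; this changes the run with vanishing probability.

Up to this event, the output is independent of the coins in layers above $K$. So, with probability tending to one, it takes the wrong action at a quarter or more of the alive states of each such layer. By averaging over the coins, some fixed MDP makes this happen with probability greater than $1/3$. It remains to bound the resulting gap.

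**(a)** Let $\mu$ give mass $1/2$ to layer $0$ and mass $1/(2n)$ to each other layer, uniformly within layers. A state of layer $0$ moves to a uniform state of that layer with the same label. Any other state descends with probability $p=\min(1,C/(8n))$, and otherwise moves to a uniform dead state of layer $0$. All densities are at most $4+4np\le C$, so A1 holds.

A wrong action at an alive state of layer $n$ loses $(\gamma p)^nH$. If $K<n$, the gap is therefore at least $(\gamma p)^nH/(16n)$. This exceeds $\epsilon$ when $n\le\min(C/8,H/64)$. Since $\gamma p\ge1/(2n)$, it also exceeds $\epsilon$ when $16n(2n)^n<H/\epsilon$. These two choices of $n$ prove (a).

**(b)** Let $n=2\lfloor H/4\rfloor$ and let $\rho=\mu$ be uniform. States outside layer $0$ always descend, and states of layer $0$ move to a uniform state of layer $n$. Under any sequence of policies, the layer index remains uniform and the density within a layer is at most $2$. So A2 holds with $c(j)=2$.

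A wrong action at an alive state loses at least $\gamma^n\ge1/2$. If $K\le n/2$, the gap is at least
$$\frac{n/2}{n+1}\cdot\frac18\cdot\frac12\ge\frac1{48}.$$
Hence $K>\lfloor H/4\rfloor$. □

### 8.6. Proofs of the Corollaries

*Corollary 5.3.* Pollard's inequality (Györfi et al., 2002, Theorem 9.1) concerns a class of $[0,B]$-valued functions and $S$ independent, identically distributed samples. It states that the largest deviation of a sample mean from its expectation exceeds $\theta$ with probability at most $8e^{-S\theta^2/(128B^2)}$ times the expected empirical $L^1$ covering number at radius $\theta/8$.

Apply it to the squared losses, conditionally on the earlier samples. These losses lie in $[0,4]$ and are $4$-Lipschitz in the prediction. Except with probability $\beta/(2(K+1)|\mathcal A|)$, a given fit has squared $L^2(\mu)$-error at most
$$E(\mathcal F)^2+2\theta\le(\delta/|\mathcal A|)^2.$$
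Summing the errors over the actions gives the accuracy of a $\delta$-backup. Hoeffding's inequality handles the estimates of $\mu f$, and a union bound gives total failure probability at most $\beta$.

Replacing $r$ by its fit, clipped to $[0,1]$, changes every $\mu V^\pi$ by at most $CH\delta\le\epsilon/4$. The gap in the true MDP is thus at most $\epsilon/2+2\cdot\epsilon/4=\epsilon$. □

*Corollary 5.4.* An exact backup takes $O(n_P)$ operations and logarithmic depth. Apply Theorem 5.1 with accuracy $\epsilon'=\epsilon/(4CH)$, which changes $\Lambda$ by a constant factor. Evaluate the resulting policy by Lemma 4.3, obtaining $w$ with $\|w-V^*\|\le2\epsilon'$. By A1, $|P_aw-P_aV^*|\le2C\epsilon'$ everywhere. The policy greedy for $w$ therefore loses at most $4CH\epsilon'=\epsilon$ at every state. □
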